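# Minimal Nuisance Dimension for Double Robustness and Third-order Calibrated Inference in Generalized Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the model $E(Y|Z,X)=\Psi\{\theta Z+g(X)\}$, with a bounded exposure $Z$ and an analytic inverse link satisfying $\Psi'>0$. Doubly robust inference about $\theta$ needs a second nuisance parameter to pair with $g$. We determine when one exists, searching over all regular finite-dimensional features of the conditional law of $(Y,Z)$ at $X=x$. One nuisance function suffices for all $\theta$ if and only if $\Psi'$ is a polynomial of degree at most two in $\Psi$, which leaves six links. With a continuous exposure and $\theta\ne0$, the least number of functions that suffices locally equals the order of a rational addition formula for $\Psi$. For the probit link and $\theta\ne0$, no finite number suffices with any type of exposure.

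The analysis also yields one estimating function for all links. It is doubly robust for the six links, and otherwise has an extra bias that is cubic in the error of $g$. With bounded data and a correct sparse model for its second nuisance function, regularized calibrated estimation gives Wald intervals when $g$ is estimated at $L_4$ rate $o(n^{-1/6})$, under convexity, design and product-rate conditions. For binary $(Y,Z)$ with overlap and any link outside the six, we show that no estimator and no variation-independent feature of the conditional law can improve on the cubic order.

## 1 Introduction

Doubly robust estimating functions underlie much of high-dimensional semiparametric inference. Ghosh and Tan (2020) showed how to turn such a function into confidence intervals that remain valid, under sparsity and regularity conditions, if one of two working models is wrong. Their method takes the estimating function as an input. Their regression examples have the form
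$$E(Y|Z,X)=\Psi(\eta^*),\qquad \eta^*=\theta^*Z+g^*(X),\tag{1}$$
with the identity, log or logit link. This raises two questions. For which links does the required input exist, and what can be done when it does not?

The logistic model shows why the first question is delicate. It has no doubly robust estimating function if the second nuisance parameter is the law of $Z$ given $X$ (Robins and Rotnitzky 2001). It has one if that law is replaced by the law of $Z$ given $Y=0$ and $X$ (Chen 2007; Tchetgen Tchetgen, Robins and Rotnitzky 2010; Tan 2019). An impossibility result must therefore range over the choices of nuisance parameter.

Our results are as follows, for analytic links and bounded exposures. The first two concern regular finite-dimensional features of the conditional law at each $x$, as specified in Definition 1.

- **One nuisance function.** Double robustness is possible for all $\theta$ exactly when $\Psi'=c_0+c_1\Psi+c_2\Psi^2$. We also find the form that every doubly robust estimating function must then take (Theorem 1).
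- **Several nuisance functions.** For a continuous exposure and $\theta\ne0$, the least number needed locally is the order of a rational addition formula for $\Psi$. For the probit link and $\theta\ne0$, no finite number suffices with any exposure (Theorem 2).
- **Inference for general links.** With bounded data, a convex calibration loss and a correct sparse second model, a calibrated estimator has a remainder of the form "product of the two errors plus cube of the $L_4$ error in $g$" (Theorem 3). If $g^*$ has $d_\alpha$ nonzero coefficients among $p$ and this error has the usual Lasso order, the condition $d_\alpha\log p=o(n^{1/2})$ relaxes to $d_\alpha\log p=o(n^{2/3})$, provided the second model is sparse enough.
- **Optimality.** For binary $(Y,Z)$ with overlap and any link outside the first class, the cube cannot be improved by any estimator. This holds for every variation-independent feature of the conditional law, with no regularity assumed (Theorem 4).

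**Related work.** Robins and Rotnitzky (2001), Chernozhukov et al. (2022) and Ying (2024) give conditions for double robustness once the nuisance parameters have been chosen. Rotnitzky, Smucler and Robins (2021) characterize functionals with a mixed-bias property in nonparametric models. We are not aware of an earlier characterization for model (1) over the choice of second nuisance parameter. Characterizations of links do arise in other problems, including collapsibility under randomization (Gail, Wieand and Piantadosi 1984) and fixed-effects panels (Chamberlain 2010).

Debiased Lasso theory for general links requires at least $d_\alpha\log p=o(n^{1/2})$ (van de Geer et al. 2014; Cai, Guo and Ma 2023). Weaker conditions are available when there is a doubly robust structure (Smucler, Rotnitzky and Robins 2019; Liu, Wang and Wang 2023). For generalized regression functionals with a fixed pair of nuisance functions, Jin and Syrgkanis (2025) show that a squared error term is in general unavoidable. In model (1), we remove the corresponding term by changing the second nuisance function.

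Cubic remainders also arise from second-order orthogonality (Mackey, Syrgkanis and Zadik 2018; Bonhomme, Jochmans and Weidner 2024; Escanciano and Terschuur 2026). Our construction cancels only the second derivative in $g$ and keeps the product term. It is therefore available even when $Y$ and $Z$ are both binary. The cancellation is the classical one behind Halley's root-finding method (Brown 1977).

## 2 Double robustness and the choice of nuisance functions

### 2.1 Doubly robust pairs

Throughout, $\Psi$ is real analytic on an open interval $I$, and $\Psi'>0$. As in Ghosh and Tan (2020), an estimating function uses the nuisance functions through their values $g(X)$ and $f(X)$. The law of $X$ is unrestricted and may be a point mass, so double robustness is a property of the conditional law of $(Y,Z)$ at each $x$. In this section we fix $x$ and $\theta$. Every object may depend on both.

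Let $\nu_Y$ and $\nu_Z$ be nondegenerate probability measures on $\mathbb R$ that describe the types of outcome and exposure. Assume that $\nu_Y$ has a finite mean, that $\Psi(I)$ lies in the interior of the convex hull of its support, and that $\nu_Z$ has compact support $\mathcal Z$. We consider only those $\theta$ for which $\theta\mathcal Z+s\subset I$ for some $s$.

For such $s$, put $\mu_s(z)=\Psi(\theta z+s)$. Let $\mathcal P_s$ consist of the laws $P$ with $E_P(Y|Z)=\mu_s(Z)$ whose density with respect to $\nu=\nu_Y\otimes\nu_Z$ is bounded and bounded away from zero. This nonempty convex set is the model in which $g^*(x)=s$. We equip it with the $L_\infty$ distance between densities.

**Definition 1.** Let $G$ be an open interval with $\theta\mathcal Z+G\subset I$, and let $\mathcal F\subset\mathbb R^r$ be open and nonempty. A *doubly robust pair of dimension $r$* consists of continuous maps $F_s:\mathcal D_s\to\mathcal F$ on relatively open sets $\mathcal D_s\subset\mathcal P_s$, for $s\in G$, and nonzero functions $\tau(\cdot\,;t,f)\in L_1(\nu)$, for $(t,f)\in G\times\mathcal F$, with the following properties.

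(i) For each $(s,f)\in G\times\mathcal F$, there is an $r$-dimensional simplex in $\mathcal D_s$ on which $F_s$ is one-to-one and takes the value $f$ at a relative interior point.

(ii) For $P\in\mathcal D_s$, we have $E_P\,\tau(Y,Z;t,f)=0$ if $t=s$ or $f=F_s(P)$.

Here $F_s(P)$ is the true value of the second nuisance parameter. Condition (i) says that it has $r$ free coordinates and varies independently of $g$. It holds if each $F_s$ is onto $\mathcal F$ and continuously differentiable with a surjective derivative. The sets $G$, $\mathcal F$ and $\mathcal D_s$ may be small, which strengthens our impossibility results.

By Lemma S1, $\tau(\cdot\,;s,f)$ necessarily has the form $w(Z)\{Y-\mu_s(Z)\}$. We call the pair *informative* if $E_P\{w(Z)Z\Psi'(\theta Z+s)\}\ne0$ for all $P\in\mathcal D_s$, with $f=F_s(P)$. This is the usual requirement that the estimating equation have nonzero slope in $\theta$.

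### 2.2 A canonical estimating function

Define
$$\kappa(\eta)=\Psi'(\eta)^{1/2},\qquad \rho(y,\eta)=\frac{y-\Psi(\eta)}{\kappa(\eta)},\qquad \omega(y,\eta)=-\frac{\partial\rho}{\partial\eta}(y,\eta).$$
We propose the estimating function and second nuisance function
$$\tau=\rho\{Y,\theta Z+g(X)\}\{Z-f(X)\},\qquad f^*(X)=\frac{E\{Z\kappa(\eta^*)|X\}}{E\{\kappa(\eta^*)|X\}}.\tag{2}$$
We call $f^*$ the *tilted mean*. It equals $E(Z|X)$ when $\theta^*=0$.

The behavior of (2) is governed by the Schwarzian derivative
$$S=\Psi'''/\Psi'-\tfrac32(\Psi''/\Psi')^2.$$
We use the classical fact that the Schwarzian derivative is unchanged when a Möbius map $y\mapsto(ay+b)/(cy+d)$ is applied to the function. Call $\Psi$ a *Riccati link* if $\Psi'=c_0+c_1\Psi+c_2\Psi^2$ for some constants.

**Proposition 1.** *Uniformly for $\eta$ and $\eta+\Delta$ in a compact subinterval of $I$,*
$$\begin{aligned}\rho\{\Psi(\eta),\eta+\Delta\}&=-\kappa(\eta)\{\Delta-S(\eta)\Delta^3/12+O(\Delta^4)\},\\ \omega\{\Psi(\eta),\eta+\Delta\}&=\kappa(\eta)+O(\Delta^2).\end{aligned}\tag{3}$$
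*The function $S$ is constant if and only if $\Psi$ is a Riccati link. In that case*
$$\rho\{\Psi(\eta),\eta+\Delta\}=-\kappa(\eta)\sigma(\Delta),\tag{4}$$
*where $\sigma''=-S\sigma/2$, $\sigma(0)=0$ and $\sigma'(0)=1$.*

**Proof.** Direct differentiation shows that $1/\kappa$ and $\Psi/\kappa$ both solve $h''=-Sh/2$. Hence so does $h=\rho\{\Psi(\eta),\cdot\}$, with $h(\eta)=0$ and $h'(\eta)=-\kappa(\eta)$. It follows that $h''(\eta)=0$ and $h'''(\eta)=S(\eta)\kappa(\eta)/2$, which gives (3). Uniqueness of solutions gives (4). Finally, write $\Psi'=v(\Psi)$. Then $S=(vv''-v'^2/2)\circ\Psi$, and $(vv''-v'^2/2)'=vv'''$. □

Because $\rho$ is affine in $y$, (3) shows that at $\theta=\theta^*$ and for bounded $f$,
$$E(\tau|X)=(g-g^*)(f-f^*)\,E\{\kappa(\eta^*)|X\}+O(|g-g^*|^3).$$
No term in $(g-g^*)^2$ appears, whatever the link.

### 2.3 Existence of doubly robust pairs

At $\theta=0$, the function $\{Y-\Psi(g)\}(Z-f)$ is doubly robust for every link. The restrictions arise at nonzero effects.

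**Theorem 1.** *The following statements hold for any $\nu_Y$ and $\nu_Z$ as in Section 2.1.*

*(i) For a Riccati link, (2) defines an informative doubly robust pair of dimension one at every $\theta$, with $\mathcal D_s=\mathcal P_s$.*

*(ii) If a pair of dimension one exists at $\theta\ne0$, then there are distinct $z,z'\in\mathcal Z$ such that $S\{\eta+\theta(z'-z)\}=S(\eta)$ wherever both sides are defined. If such pairs exist along a sequence of nonzero $\theta$ tending to zero, then $\Psi$ is a Riccati link.*

*(iii) For a Riccati link, every pair of dimension one has the form*
$$\tau(Y,Z;t,f)=c(t,f)\,k(Z;f)\,\rho(Y,\theta Z+t),$$
*and $F_s(P)=f$ implies $E_P\{k(Z;f)\kappa(\theta Z+s)\}=0$.*

Part (iii) shows that the tilt by $\kappa$ is forced. To treat several nuisance functions, we introduce an invariant of the link.

**Definition 2.** The *addition order* $r(\Psi)$ is the least $r$ for which
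$$\Psi(u+s)=\frac{\sum_{j=0}^r a_j(u)\phi_j(s)}{\sum_{j=0}^r b_j(u)\phi_j(s)}\tag{5}$$
on some open rectangle, with analytic $a_j,b_j,\phi_j$ and a nonvanishing denominator. If there is no such formula, then $r(\Psi)=\infty$.

**Theorem 2.** *Let $\theta\ne0$.*

*(i) Suppose that $\nu_Z$ has no atoms. Every doubly robust pair has dimension at least $r(\Psi)$. If $r(\Psi)<\infty$, an informative pair of dimension $r(\Psi)$ exists.*

*(ii) Let $\nu_Z$ be arbitrary. If the functions $s\mapsto\Psi(\theta z+s)$, $z\in\mathcal Z$, are algebraically independent, then no doubly robust pair of any finite dimension exists. This condition always holds for the probit link.*

**Remark 1.** For continuous exposures, the minimal dimension thus depends only on the link. It does not depend on the outcome type, the exposure support or the nonzero value of $\theta$. Together, the two theorems show that $r(\Psi)=1$ exactly for Riccati links. The pair in Theorem 2(i) is constructed locally, whereas that in Theorem 1(i) is global.

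## 3 Regularized calibrated estimation

Let $(Y_i,Z_i,X_i)$, $i=1,\ldots,n$, be independent observations from a law satisfying (1), which may change with $n$. Consider the working model
$$f^*(x)=\psi_f\{\gamma^{*\mathrm T}\xi(x)\},\tag{6}$$
where $\xi$ is a vector of $p$ known functions. Let $\Psi_f$ be an antiderivative of $\psi_f$.

### 3.1 Two-step algorithm

The tilted mean depends on the unknown $\eta^*$. Fitting (6) with the plug-in weight $\kappa(\hat\eta)$ would pass a first-order error from $\hat\eta$ to $\hat f$, and the squared term would return. We use instead the calibration equation $E(\xi\,\partial\tau/\partial g)=0$ of Ghosh and Tan (2020); see also Vermeulen and Vansteelandt (2015). Its weight is $\omega(Y,\hat\eta)$. By (3), the conditional mean of this weight differs from $\kappa(\eta^*)$ only at second order.

**Algorithm 1.** Split the sample into three equal parts, with sample averages $\tilde E_1,\tilde E_2,\tilde E_3$.

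1. *Initial estimation.* Compute $(\hat\theta_1,\hat g)$ from the first part. Put $\hat\eta=\hat\theta_1Z+\hat g(X)$, $\hat\rho=\rho(Y,\hat\eta)$ and $\hat\omega=\omega(Y,\hat\eta)$.
2. *Calibrated estimation.* Let $\hat\gamma$ minimize $L(\gamma)+\lambda\|\gamma\|_1$, where
$$L(\gamma)=\tilde E_2[\hat\omega\{-Z\gamma^{\mathrm T}\xi+\Psi_f(\gamma^{\mathrm T}\xi)\}].$$
With $\hat f=\psi_f(\hat\gamma^{\mathrm T}\xi)$ and $\hat H=\tilde E_3\{\hat\omega Z(Z-\hat f)\}$, compute
$$\hat\theta_2=\hat\theta_1+\hat H^{-1}\tilde E_3\{\hat\rho(Z-\hat f)\},\qquad \hat V_2=\hat H^{-2}\tilde E_3\{\hat\rho^2(Z-\hat f)^2\}.$$

Let $\hat\theta$ and $\hat V$ be the averages of $\hat\theta_2$ and $\hat V_2$ over the three cyclic orderings of the parts.

### 3.2 Theoretical analysis

Let $\tau^*$ denote (2) at the true values. Put $H=E\{\kappa(\eta^*)(Z-f^*)^2\}$ and $\lambda_0=\{\log(p\vee n)/n\}^{1/2}$. For a function of the data, $\|\cdot\|_q$ is the $L_q$ norm over a new observation.

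**Assumption 1.** The following conditions hold for a constant $C_0$ and a compact interval $K\subset I$, both independent of $n$.

(i) Almost surely, $|Y|$, $|Z|$, $\max_j|\xi_j|$ and $|\gamma^{*\mathrm T}\xi|$ are at most $C_0$, and $\eta^*\in K$. Moreover, $E(\tau^{*2})\ge1/C_0$.

(ii) Almost surely, $\omega(Y,\eta)\ge0$ and $E\{\omega(Y,\eta)|Z,X\}\ge1/C_0$ for all $\eta\in K$.

(iii) Model (6) holds with a fixed $\psi_f$ having a continuous positive derivative, and $\gamma^*$ has at most $d_\gamma\ge1$ nonzero entries. The smallest eigenvalue of $E(\xi\xi^{\mathrm T})$ is at least $1/C_0$.

(iv) With probability tending to one, $\hat\eta$ takes values in $K$. Moreover, $|\hat\theta_1-\theta^*|+\|\hat g-g^*\|_4=O_p(\epsilon_n)$.

**Theorem 3.** *Suppose that Assumption 1 holds, $d_\gamma\lambda_0\to0$ and $\epsilon_n=O(n^{-1/8})$. Let $\lambda=A\lambda_0$ for a sufficiently large constant $A$. Then, with $\tilde E$ the full-sample average,*
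$$\hat\theta-\theta^*=H^{-1}\tilde E(\tau^*)+O_p(\epsilon_nd_\gamma^{1/2}\lambda_0+\epsilon_n^3)+o_p(n^{-1/2}).\tag{7}$$
*If also $\epsilon_n=o(n^{-1/6})$ and $\epsilon_nd_\gamma^{1/2}\lambda_0=o(n^{-1/2})$, then $(n/\hat V)^{1/2}(\hat\theta-\theta^*)$ converges in distribution to $\mathrm N(0,1)$.*

**Remark 2.** Suppose that $p\ge n$, that $g^*$ has $d_\alpha$ nonzero coefficients, and that $\epsilon_n=d_\alpha^{1/2}\lambda_0$. This is the usual Euclidean rate of the Lasso. It is also an $L_4$ rate if the $L_4$ norm of $b^{\mathrm T}\xi$ is bounded over unit vectors $b$. The conditions for normality become
$$d_\alpha\log p=o(n^{2/3}),\qquad d_\alpha d_\gamma\log^2p=o(n),\qquad d_\gamma^2\log p=o(n).$$

**Remark 3.** Assumption 1(ii) makes $L$ convex, and is verified for common binary models in Example 3. Theorem 3 requires consistent estimation of both nuisance functions. Sparsity of the tilted mean is in general a different assumption from sparsity of $E(Z|X)$.

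### 3.3 Minimax lower bounds

We now allow all estimators and drop all regularity conditions on the second nuisance parameter. Let $Y$ and $Z$ take values in $\{0,1\}$, with $\Psi(I)\subset(0,1)$. Each conditional law is then a $2\times2$ table. Let $F$ be any map from tables to any set. A table determines $(\theta,g)$, so $F$ may depend on both.

**Assumption 2.** There are numbers $\theta_0$, $s_0$ and $\pi_*\in(0,1/2)$, an open interval $G\ni s_0$, and a compact interval $K\subset I$ containing $G$ and $\theta_0+G$, such that the following hold.

(i) $S(\theta_0+s_0)\ne S(s_0)$.

(ii) For each $s\in G$ there is a table $P_s$ with risks $P_s(Y=1|Z=z)=\Psi(\theta_0z+s)$ and exposure probability $\pi_s\in[\pi_*,1-\pi_*]$, such that $F(P_s)$ does not depend on $s$.

Values satisfying (i) exist exactly when $\Psi$ is not a Riccati link. Condition (ii) is variation independence, with overlap, at a single value of $F$.

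Let $\mathcal M(d,p)$ consist of the laws satisfying (1) such that:

- $X=\xi\in[0,1]^p$, with $\xi_1=1$;
- $g^*=\alpha^{\mathrm T}\xi$, where $\alpha$ has at most $d+1$ nonzero entries;
- $g^*\in K$, $\theta^*+g^*\in K$ and $P(Z=1|X)\in[\pi_*,1-\pi_*]$ almost surely.

Let $\mathcal M_F(d,p)$ be the subset on which $F$ of the conditional table is constant in $X$. On this subset, an intercept-only second model is correct.

Let $\mathcal M_F^\epsilon(p)$ be the subset of $\mathcal M_F(1,p)$ on which $|g^*-s_0|\le\epsilon$, $|\theta^*-\theta_0|\le\epsilon$, and $\xi_2,\ldots,\xi_p$ are independent Bernoulli variables with a common mean in $[\pi_*/4,1-\pi_*/4]$. For any class $\mathcal M$, write $\mathcal R(\mathcal M)=\inf_{\hat\theta}\sup_{\mathcal M}E|\hat\theta-\theta^*|$.

**Theorem 4.** *Under Assumption 2, the following hold with positive constants $c,C$ that do not depend on $(n,p,d,\epsilon)$.*

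*(i) For large $n$, $d\ge1$ and $p\ge n\vee d^3$, put $\delta_n=\min\{1,n^{-1/2}+d\log(p)/n\}$. Then*
$$c\delta_n\le\mathcal R\{\mathcal M_F(d,p)\}\le\mathcal R\{\mathcal M(d,p)\}\le C\delta_n.$$

*(ii) For small $\epsilon>0$ and $\log p\ge C\{1+n\epsilon^2+n(\pi_{s_0+\epsilon}-\pi_{s_0})^2\}$,*
$$\mathcal R\{\mathcal M_F^\epsilon(p)\}\ge c\epsilon^3.$$

*(iii) If the tilted mean of $P_s$ has a nonzero derivative at $s_0$, then the lower bound in (ii) increases to $c\epsilon^2$.*

**Remark 4.** In (ii), the constants $(\theta_0,s_0)$ are initial estimators with error $\epsilon$. Hence the exponent 3 in (7) is optimal over estimators and second nuisance parameters. By (iii), a smooth parameter can attain it only if its level curves are tangent to those of the tilted mean. If $\pi_s$ is Lipschitz, then (ii) excludes the rate $n^{-1/2}$ once $\log p\gg n^{2/3}$, even with one active covariate.

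**Remark 5.** Part (i) allows arbitrary designs. These include rare binary covariates, for which the $L_4$ error is much larger than the $L_2$ error. Over this class, the second model does not improve the minimax rate at all.

Riccati links behave in the opposite way. If the tilted mean is constant, then (2) is unbiased with $g$ replaced by the constant $t=\Psi^{-1}\{P(Y=1|Z=0)\}$. This gives $P(Y=1|Z=1)=\Psi(\theta^*+t)$. The unadjusted table therefore estimates $\theta^*$ at rate $n^{-1/2}$ for all $d$ and $p$.

## 4 Applications

**Example 1 (one nuisance function).** Up to affine changes of argument and value, there are six Riccati links. They are the canonical inverse links of the natural exponential families with quadratic variance (Morris 1982). Only the mean model (1) is assumed here.

| Family | $\Psi(\eta)$ | $\rho(y,\eta)$ |
|---|---|---|
| Normal | $\eta$ | $y-\eta$ |
| Poisson | $e^\eta$ | $ye^{-\eta/2}-e^{\eta/2}$ |
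| Binomial | $1/(1+e^{-\eta})$ | $ye^{-\eta/2}-(1-y)e^{\eta/2}$ |
| Gamma | $-1/\eta$, $\ \eta<0$ | $-y\eta-1$ |
| Negative binomial | $1/(e^{-\eta}-1)$, $\ \eta<0$ | $ye^{-\eta/2}-(1+y)e^{\eta/2}$ |
| Hyperbolic secant | $\tan\eta$ | $y\cos\eta-\sin\eta$ |

The log-linear and logistic estimating functions used by Ghosh and Tan (2020) both correspond to $k(Z;f)=e^{-\theta Z/2}(Z-f)$ in Theorem 1(iii). Thus $E(Z|X)$ in the first model and $E(Z|Y=0,X)$ in the second come from the same construction.

**Example 2 (two nuisance functions).** The square-root and arcsine links, $\Psi(\eta)=\eta^2$ and $\Psi(\eta)=\sin^2\eta$, have nonconstant $S$. They satisfy (5) with $\phi=(1,s,s^2)$ and $\phi=(1,\cos2s,\sin2s)$ respectively. With a continuous exposure and $\theta\ne0$, each therefore needs exactly two nuisance functions. For the square-root link one can use
$$\{Y-(\theta Z+g)^2\}(Z^2-f_1-f_2Z),$$
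where $(f_1^*,f_2^*)$ are the least-squares coefficients of $Z^2$ on $(1,Z)$ given $X$.

**Example 3 (probit and complementary log-log).** For these links, $S=-1-\eta^2/2$ and $S=-(1+e^{2\eta})/2$ respectively. Neither is periodic, so Theorem 1 excludes one nuisance function at every $\theta\ne0$.

Both links also have infinite addition order. For the probit link this follows from Theorem 2. For the other link, note that (5) expresses the translates of $\Psi$ rationally in the $r$ functions $\phi_j/\phi_0$, so any $r+1$ of them would be algebraically dependent. But the functions $\exp(-e^{u_j}e^s)$ are algebraically independent when the $e^{u_j}$ are linearly independent over $\mathbb Q$. Indeed, their monomials are $\exp(-ce^s)$ with distinct $c$.

Algorithm 1 remains available. For both links, $\Psi$ and $1-\Psi$ are log-concave. Hence, for $y\in\{0,1\}$,
$$\omega(y,\eta)=\kappa\left\{1+\frac{(y-\Psi)\Psi''}{2\Psi'^2}\right\}\ge\frac\kappa2,$$
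and Assumption 1(ii) holds. With binary $Z$ and logistic $\psi_f$, the calibration step is a weighted logistic Lasso. For the probit link, the function being modeled is
$$\operatorname{logit}f^*(X)=\operatorname{logit}P(Z=1|X)-\theta^*g^*(X)/2-\theta^{*2}/4.$$

## 5 Conclusion

Within Definition 1, six links admit double robustness at all $\theta$ with one second nuisance function. For continuous exposures, the addition order gives the exact number of functions needed. For other links, the tilted mean and calibrated estimation reduce the extra bias to cubic order, which is optimal for binary data.

Some questions remain. Theorems 1 and 2 do not cover infinite-dimensional nuisance parameters, and none of our results covers parameters that combine conditional laws at different $x$. For discrete exposures with more than two levels, we have not determined the minimal dimension for every link. Finally, the threshold $d_\alpha\log p\asymp n^{2/3}$ is shown to be sharp only through the case of bounded $d_\alpha$. Particular designs with polynomial $p$ may allow more.

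# Supplementary Material

## I Technical details

### I.1 Structural lemmas

Let $N_s$ be the space of functions in $L_1(\nu)$ of the form $w(Z)\{Y-\mu_s(Z)\}$. Because $\nu_Y$ is nondegenerate, a function $b(Z)Y-a(Z)$ determines $(a,b)$ almost everywhere. In particular, $N_s\cap N_t=\{0\}$ for $s\ne t$.

**Lemma S1.** *If $v\in L_1(\nu)$ has mean zero on a nonempty relatively open subset of $\mathcal P_s$, then $v\in N_s$.*

**Proof.** Take $P_0$ in that subset, with expectation $E_0$. Put
$$e=Y-\mu_s(Z),\qquad e_0=\arctan Y-E_0(\arctan Y|Z).$$
The conditional covariance $D(Z)=E_0(e_0e|Z)$ is bounded away from zero, because the conditional density of $Y$ is. For any bounded $k(Y,Z)$, the function
$$h=k-E_0k-e_0E_0(ke|Z)/D(Z)$$
is bounded and satisfies $E_0h=0$ and $E_0(he|Z)=0$. Hence $(1+\epsilon h)P_0$ lies in the subset for small $\epsilon$. It follows that $0=E_0(vh)=E_0\{k(v-we)\}$, where $w=E_0(ve_0|Z)/D(Z)$. Since $k$ is arbitrary, $v=we$. □

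Given a doubly robust pair of dimension $r$, fix $f\in\mathcal F$. Write $\tau_t=\tau(\cdot\,;t,f)=w_t(Z)\{Y-\mu_t(Z)\}$, and let $\mathcal V=\operatorname{span}\{\tau_t:t\in G\}$.

**Lemma S2.** *For every $s\in G$, the subspace $\mathcal V\cap N_s$ is nonzero and has codimension at most $r$ in $\mathcal V$. Consequently, $2\le\dim\mathcal V\le2r$.*

**Proof.** The subspace contains $\tau_s\ne0$. Let $\Sigma$ be the simplex in Definition 1(i). All members of $\mathcal V$ have mean zero at the point of $\Sigma$ where $F_s=f$. Hence
$$\mathcal V_0=\{v\in\mathcal V:E_Pv=0\text{ for all }P\in\Sigma\}$$
has codimension at most $r$. We show that $\mathcal V_0\subset N_s$.

Fix $Q\in\mathcal P_s$. For small $\epsilon>0$, the map $F^\epsilon(P)=F_s\{(1-\epsilon)P+\epsilon Q\}$ is defined on the compact set $\Sigma$, and it converges uniformly to $F_s$ as $\epsilon\to0$. By invariance of domain, $F_s(\Sigma)$ contains a closed ball centered at $f$, on which the inverse $F_s^{-1}$ into $\Sigma$ is continuous. For small $\epsilon$, the map
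$$y\mapsto f+y-F^\epsilon\{F_s^{-1}(y)\}$$
sends this ball into itself. Brouwer's theorem gives $P\in\Sigma$ with $F^\epsilon(P)=f$.

For $v\in\mathcal V_0$, double robustness now gives $0=(1-\epsilon)E_Pv+\epsilon E_Qv=\epsilon E_Qv$. By Lemma S1, $v\in N_s$. The dimension bounds follow from $N_s\cap N_t=\{0\}$. □

**Lemma S3.** *(i) If an analytic square matrix $M$ on an open interval is singular at uncountably many points, then $Mv\equiv0$ for some analytic $v\not\equiv0$.*

*(ii) Let $\phi$ be analytic on $G$ with linearly independent coordinates. Let $G_0$ be a bounded open interval with $\bar G_0\subset G$, and put $J=\{u:u+\bar G_0\subset I\}$. Suppose that*
$$\phi(s)^{\mathrm T}\{b(u)\Psi(u+s)-a(u)\}=0\quad\text{for all }s\in G_0\tag{S1}$$
*has a nonzero solution $(a(u),b(u))$ for uncountably many $u\in J$. Then it has a solution that is analytic on $J$ and satisfies $\phi^{\mathrm T}b\not\equiv0$.*

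**Proof.** (i) The determinant vanishes identically. If $M\equiv0$, take a constant $v$. Otherwise, take a largest minor that does not vanish identically, of order $l$, and adjoin one more column. The signed $l\times l$ minors of this $l\times(l+1)$ block, padded with zeros, form $v$.

(ii) Apply (i) to the Gram matrix in $L_2(G_0)$ of the functions $\phi_j\Psi(u+\cdot)$ and $\phi_j$, which is analytic in $u\in J$. If $\phi^{\mathrm T}b\equiv0$, then (S1) and the independence of the $\phi_j$ would force $a\equiv b\equiv0$. □

### I.2 Proof of Theorem 1

(i) By (4), for $P\in\mathcal P_s$,
$$E_P\,\tau(\cdot\,;t,f)=-\sigma(t-s)\,E_P\{\kappa(\theta Z+s)(Z-f)\},$$
which gives double robustness. On each $\mathcal P_s$, the tilted mean is continuous and ranges over the interior of the convex hull of $\mathcal Z$. On a segment whose endpoints have different tilted means, it is a strictly monotone Möbius function of the mixing weight. This gives Definition 1(i). The slope in $\theta$ is $E_P\{\kappa(\theta Z+s)(Z-f)^2\}>0$.

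(ii) By Lemma S2, $\dim\mathcal V=2$. Fix $t_0\ne t_1$ in $G$. For any other $t$, we have $\tau_t=A_t\tau_{t_0}+B_t\tau_{t_1}$ with $A_tB_t\ne0$. Both sides are affine in $y$. Evaluating them at $y=\mu_t(z)$ gives, for almost every $z$,
$$A_tw_{t_0}(z)\{\mu_t(z)-\mu_{t_0}(z)\}+B_tw_{t_1}(z)\{\mu_t(z)-\mu_{t_1}(z)\}=0.\tag{S2}$$

Take $P\in\mathcal D_{t_1}$ with $F_{t_1}(P)=f$. Then $E_P\{w_{t_0}(\mu_{t_1}-\mu_{t_0})\}=0$, so $w_{t_0}$ takes each sign with positive measure. There are therefore distinct $z,z'\in\mathcal Z$ at which $w_{t_0}\ne0$ and (S2) holds for all rational $t\ne t_0,t_1$ in $G$.

At these two points, the ratios $(\mu_t-\mu_{t_0})/(\mu_t-\mu_{t_1})$ are proportional as functions of $t$. Hence $\mu_t(z')$ is a Möbius function of $\mu_t(z)$, and $S(\theta z'+t)=S(\theta z+t)$ on $G$. Analyticity extends this identity. If it holds for nonzero shifts tending to zero, then taking difference quotients gives $S'\equiv0$, and Proposition 1 applies.

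(iii) By (4),
$$\mu_t(z)-\mu_{t_j}(z)=-\kappa(\theta z+t)\,\kappa(\theta z+t_j)\,\sigma(t_j-t),$$
and the last factor is nonzero because $\Psi$ is strictly increasing. Substitution into (S2) shows that $w_{t_1}(z)\kappa(\theta z+t_1)$ is a constant multiple of $k(z;f)=w_{t_0}(z)\kappa(\theta z+t_0)$. Since $t_1$ is arbitrary, $\tau$ has the stated form. The last assertion follows from (4) and $E_P\tau_t=0$ for any $t\ne s$. □

### I.3 Proof of Theorem 2

**Lower bound in (i).** Given a pair of dimension $r$, choose a subspace of $\mathcal V$ of dimension $\min(\dim\mathcal V,r+1)$. By Lemma S2, it meets every $N_s$ nontrivially. Let the functions $b_j(Z)Y-a_j(Z)$ form a basis of it.

For every $s$, the functions $b_j\mu_s-a_j$ are then linearly dependent. Their Gram matrix with respect to $\nu_Z/(1+|a|^2+|b|^2)$ is analytic in $s$. Lemma S3(i) gives an analytic $\phi\not\equiv0$ such that
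$$\phi(s)^{\mathrm T}\{b(z)\mu_s(z)-a(z)\}=0$$
for almost every $z$. By using rational $s$ and continuity, the null set can be taken to be the same for all $s$.

After changing basis and discarding coordinates, the coordinates of $\phi$ are linearly independent. The vector $(a(z),b(z))$ is nonzero on a set of positive measure, which is uncountable because $\nu_Z$ has no atoms. Lemma S3(ii), with $u=\theta z$, now gives (5) on some rectangle with at most $r+1$ terms. Thus $r(\Psi)\le r$.

**Construction in (i).** Let $r=r(\Psi)<\infty$. By minimality, the $\phi_j$ in (5) are linearly independent. Replacing $(u,s)$ by $(u+c,s-c)$ and shrinking the interval for $s$, we may take that interval to be $G_0$ with $\theta\mathcal Z+\bar G_0\subset I$. Lemma S3(ii) gives an analytic solution of (S1) on an interval $J\supset\theta\mathcal Z$. Define
$$m_s(u)=b(u)\Psi(u+s)-a(u),\qquad q_s(u)=u\Psi'(u+s)\,\phi(s)^{\mathrm T}b(u),$$
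and let $\tilde m_s$ consist of coordinates $1,\ldots,r$ of $m_s$. A linear relation among analytic functions holds on $J$ if and only if it holds at $u=\theta z$ for $\nu_Z$-almost every $z$. We may therefore test independence by Gram determinants in $L_2(\nu_Z)$, which are analytic in $s$.

*Step 1: the coordinates of $\tilde m_s$ are independent for some $s$.* Otherwise, Lemma S3(i) gives an analytic $\tilde\phi\not\equiv0$ with $\tilde\phi_0=0$ and $\tilde\phi^{\mathrm T}m_s\equiv0$. If $\tilde\phi^{\mathrm T}b\not\equiv0$, this is a formula (5) with fewer terms. If $\tilde\phi^{\mathrm T}b\equiv0$, then also $\tilde\phi^{\mathrm T}a\equiv0$. A fixed nonzero vector is then orthogonal to all $a(u)$ and $b(u)$, and one term can be eliminated from (S1). Both cases contradict minimality.

*Step 2: the coordinates of $(\tilde m_s,q_s)$ are independent for some $s$.* Otherwise, by Step 1, $q_s=c(s)^{\mathrm T}m_s$ on some compact interval $G_1$, with $c$ continuous. For vectors $a,b$, write $A(s)=\phi(s)^{\mathrm T}a$ and $B(s)=\phi(s)^{\mathrm T}b$. At $(a,b)=(a(u),b(u))$ we have $A=B\Psi(u+\cdot)$, and so $A'B-AB'=B^2\Psi'(u+\cdot)$. Multiplying the relation for $q_s$ by $B$ gives
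$$u\,(A'B-AB')(s)=\{c(s)^{\mathrm T}b\}A(s)-\{c(s)^{\mathrm T}a\}B(s),\qquad s\in G_1.\tag{S3}$$

Both sides are alternating bilinear forms in $(a,b)$. Thus (S3) defines an algebraic subset of the product of $\mathbb C$ and the Grassmannian of planes in $\mathbb C^{r+1}$. The Grassmannian is projective, so the projection of this subset to the coordinate $u$ is algebraic. It is therefore finite or all of $\mathbb C$.

For independent complex $a,b$, the analytic functions $A,B$ are independent, so their Wronskian does not vanish identically on $G_1$. By compactness, its supremum norm is bounded away from zero over orthonormal pairs $(a,b)$. Then (S3) bounds $|u|$, so the projection is finite.

However, $a(u)$ and $b(u)$ are independent whenever $b(u)\ne0$, because $\Psi$ is not constant. The projection thus contains infinitely many $u\in J$, a contradiction.

*Step 3: the pair.* By Step 2 and analyticity, choose $s_0$ at which $(\tilde m_s,q_s)$ has independent coordinates and $\phi_0(s_0)\ne0$. Evaluate all functions of $u$ at $\theta Z$. Let $k=\tilde m_{s_0}$, and let $k_0$ be the residual of $q_{s_0}$ after projection on $k$ in $L_2(\nu_Z)$. For $s,t$ near $s_0$, define
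$$\tau(\cdot\,;t,f)=\phi(t)^{\mathrm T}b\,\{Y-\mu_t(Z)\}(k_0-f^{\mathrm T}k),\qquad F_s(P)=\{E_P(\tilde m_sk^{\mathrm T})\}^{-1}E_P(\tilde m_sk_0).$$
The function $\tau$ is nonzero and has mean zero on $\mathcal P_t$. By (S1), its conditional mean given $Z$ under $P\in\mathcal P_s$ is $\phi(t)^{\mathrm T}m_s\,(k_0-f^{\mathrm T}k)$. Since $\phi_0(s)\ne0$, every coordinate of $m_s$ is a linear combination of those of $\tilde m_s$. Hence $E_P\tau=0$ when $f=F_s(P)$.

For small $v\in\mathbb R^r$, let $P_{s,v}\in\mathcal P_s$ have exposure density $1+k_0k^{\mathrm T}v$, and a conditional outcome law that does not depend on $v$. This law is affine in $v$. At $(s,v)=(s_0,0)$, we have $F_s(P_{s,v})=0$, and its derivative in $v$ is
$$\{E_{\nu_Z}(kk^{\mathrm T})\}^{-1}E_{\nu_Z}(k_0^2kk^{\mathrm T}).$$
This matrix is nonsingular because $k_0\ne0$ almost everywhere. At the same point, the slope $E_P\{q_s(k_0-f^{\mathrm T}k)\}$ equals $E_{\nu_Z}(k_0^2)>0$.

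Let $\mathcal D_s$ be the open set where $F_s$ is defined, lies in $\mathcal F$, and gives a positive slope. The inverse function theorem for $(s,v)\mapsto(s,F_s(P_{s,v}))$ then gives Definition 1(i), for small neighborhoods $G$ of $s_0$ and $\mathcal F$ of $0$.

**Part (ii).** Suppose that a pair exists. Write a basis of $\mathcal V$ as the vector $b(Z)Y-a(Z)$, and put $m_s(z)=b(z)\mu_s(z)-a(z)$. Let $\phi(s)$ be the coordinates of $\tau_s$, so that $w_s=\phi(s)^{\mathrm T}b$. On a set $\mathcal Z_1\subset\mathcal Z$ of full measure, $\phi(s)^{\mathrm T}m_s(z)=0$ for all rational $s\in G$.

Choose a rational $s$ that maximizes the dimension $l$ of $\mathcal H=\operatorname{span}\{m_s(z):z\in\mathcal Z_1\}$. For distinct $z_0,\ldots,z_l\in\mathcal Z_1$, the vectors $b(z_i)y_i-a(z_i)$ are dependent when $y_i=\mu_t(z_i)$. This holds for rational $t$, and hence for all $t\in G$. Their minors are polynomials in the $y_i$. By algebraic independence, the vectors are therefore dependent for all real $y_i$.

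Suppose that $m_s(z_1),\ldots,m_s(z_l)$ is a basis of $\mathcal H$. Varying $y_0$ shows that $b(z_0)\in\mathcal H$, and hence $w_s(z_0)=0$, for every other $z_0\in\mathcal Z_1$. Thus the set $\{z\in\mathcal Z_1:w_s(z)\ne0\}$ is contained in every set of points that yields a basis. It has positive measure, so it contains an atom $z^*$.

Because $z^*$ belongs to every such set, $m_s(z^*)$ is outside the span of the other $m_s(z)$, $z\in\mathcal Z_1$. But any $P$ with $F_s(P)=f$ satisfies $E_P\,m_s(Z)=0$ and $P(Z=z^*)>0$. This is a contradiction.

It remains to show that distinct translates $\Phi(u_j+s)$ of the normal distribution function are algebraically independent. We use the following theorem of Ostrowski (1946). Let $\mathbb K$ be a field of meromorphic functions that contains $\mathbb C$ and is closed under differentiation. If finitely many functions with derivatives in $\mathbb K$ are algebraically dependent over $\mathbb K$, then a nontrivial linear combination of them with constant coefficients lies in $\mathbb K$.

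Take $\mathbb K$ to be generated by $s$, $e^{-s^2/2}$ and all $e^{cs}$ with real $c$. As $s\to-\infty$, every nonzero element of $\mathbb K$ has the form
$$R(s)\,e^{ls^2/2+cs}\{1+O(e^{-\delta|s|})\},$$
with $R$ rational, $l$ an integer and $\delta>0$. A nontrivial combination of the translates is a nonzero multiple of $\Phi(u+s)\{1+O(e^{-\delta|s|})\}$, where $u$ is the largest shift present.

If this combination lay in $\mathbb K$, then $\Phi(x)/\Phi'(x)\sim1/|x|$ would equal a rational function up to an exponentially small error as $x\to-\infty$. Its asymptotic series would then converge for large $|x|$. That series is $\sum_{j\ge0}(-1)^j(2j-1)!!\,|x|^{-2j-1}$, which diverges. □

### I.4 Proof of Theorem 3

Fix one ordering of the three parts, and work on the event that $\hat\eta$ takes values in $K$ and $|\hat\theta_1-\theta^*|\le1$. Expectations are over a new observation. Put $\Delta=\hat\eta-\eta^*$ and $e=\|\Delta\|_4=O_p(\epsilon_n)$. By definition of the tilted mean,
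$$E\{\kappa(\eta^*)(Z-f^*)|X\}=0.\tag{S4}$$

**Lemma S4.** *We have $\|\hat\gamma-\gamma^*\|_1=o_p(1)$ and $\|\hat f-f^*\|_2=O_p(d_\gamma^{1/2}\lambda_0+\epsilon_n^2)$.*

**Proof.** Condition on the first part. By Hoeffding's inequality and a union bound, with probability tending to one,
$$\max_j|(\tilde E_2-E)\{\hat\omega(Z-f^*)\xi_j\}|+\max_{j,l}|(\tilde E_2-E)(\hat\omega\xi_j\xi_l)|\le C\lambda_0.$$
By (3), (S4) and the Cauchy–Schwarz inequality, for every vector $b$,
$$|E\{\hat\omega(Z-f^*)b^{\mathrm T}\xi\}|\le Ce^2\|b^{\mathrm T}\xi\|_2.$$
For $\|b\|_1\le1$, the arguments of $\psi_f$ stay in a fixed compact set, and $\|b\|_1^2\le\|b\|_1$. Taylor's theorem and Assumption 1(ii) therefore give
$$L(\gamma^*+b)-L(\gamma^*)\ge c\|b^{\mathrm T}\xi\|_2^2-Ce^2\|b^{\mathrm T}\xi\|_2-C_1\lambda_0\|b\|_1.$$

Take $A\ge2C_1$. Let $\gamma$ have penalized loss no larger than that of $\gamma^*$, and put $b=(\gamma-\gamma^*)/\max(1,\|\gamma-\gamma^*\|_1)$. By convexity, $\gamma^*+b$ has the same property. Let $b_*$ be the restriction of $b$ to the support of $\gamma^*$. Using the eigenvalue condition,
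$$c\|b^{\mathrm T}\xi\|_2^2+\tfrac\lambda2\|b\|_1\le2\lambda\|b_*\|_1+Ce^2\|b^{\mathrm T}\xi\|_2\le C(d_\gamma^{1/2}\lambda+e^2)\|b^{\mathrm T}\xi\|_2.$$
Hence
$$\|b^{\mathrm T}\xi\|_2\le C(d_\gamma^{1/2}\lambda+e^2),\qquad \|b\|_1\le C(d_\gamma\lambda+e^4/\lambda).$$
The last bound is $o_p(1)$, because $\epsilon_n^4=O(n^{-1/2})=o(\lambda_0)$. Thus $b=\gamma-\gamma^*$ for all such $\gamma$, with probability tending to one. A minimizer then exists and satisfies both bounds. Finally, $\psi_f$ is Lipschitz on compact sets. □

By the definition of $\hat\theta_2$,
$$\hat H(\hat\theta_2-\theta^*)=\tilde E_3T,\qquad T=\{\hat\rho+\hat\omega(\hat\theta_1-\theta^*)Z\}(Z-\hat f).$$
By (3), the conditional mean of the factor in braces, given $(Z,X)$, is
$$-\kappa(\eta^*)(\hat g-g^*)+O(|\Delta|^3+\Delta^2|\hat\theta_1-\theta^*|).$$
Then (S4) and Lemma S4 give
$$|ET|\le C\|\hat g-g^*\|_2\|\hat f-f^*\|_2+O_p(\epsilon_n^3)=O_p(\epsilon_nd_\gamma^{1/2}\lambda_0+\epsilon_n^3).$$

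Moreover, $\|T-\tau^*\|_2=o_p(1)$. Chebyshev's inequality, conditionally on the first two parts, gives $(\tilde E_3-E)(T-\tau^*)=o_p(n^{-1/2})$. In the same way,
$$\hat H=E\{\omega(Y,\eta^*)Z(Z-f^*)\}+o_p(1)=H+o_p(1),\qquad \hat V_2=E(\tau^{*2})/H^2+o_p(1).$$
Here $H\ge cE(\tau^{*2})$ is bounded away from zero, because $\rho(Y,\eta^*)$ is bounded. Averaging over the three orderings gives (7). Lyapunov's central limit theorem for the bounded variables $\tau^*$ completes the proof. □

### I.5 Proof of Theorem 4

For a table $P$, let
$$\vartheta(P)=\Psi^{-1}\{P(Y=1|Z=1)\}-\Psi^{-1}\{P(Y=1|Z=0)\}.$$
Write $\pi_s(z)=P_s(Z=z)$ and $\mu_s(z)=\Psi(\theta_0z+s)$. The mixture $P^q=(1-q)P_s+qP_t$ has risks
$$R_z(q)=\frac{(1-q)\pi_s(z)\mu_s(z)+q\pi_t(z)\mu_t(z)}{(1-q)\pi_s(z)+q\pi_t(z)}.\tag{S5}$$
The next lemma uses Le Cam's method with a sparse prior, as in Cai and Guo (2017).

**Lemma S5.** *Let $s,t\in G$, $q\in(0,1)$ and $1+dm\le p$. There is a constant $C_2$ such that, if*
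$$C_2nq\{(t-s)^2+(\pi_t-\pi_s)^2\}\le d\log\{m/(2d)\},$$
*then $\mathcal R\{\mathcal M_F(d,p)\}\ge|\vartheta(P^q)-\theta_0|/4$. The same bound holds for any class containing the laws constructed below.*

**Proof.** Let $B$ be uniform on $\{1,\ldots,d\}$, and let $W_1,\ldots,W_m$ be Bernoulli$(q)$, all independent. Let $\xi$ consist of $1$, the products $1\{B=l\}W_j$, and zeros.

For $J\in\{1,\ldots,m\}^d$, let $Q_J$ have conditional table $P_t$ when $W_{J_B}=1$, and $P_s$ otherwise. Under $Q_J$,
$$\theta^*=\theta_0,\qquad g^*=s+(t-s)\sum_{l=1}^d1\{B=l\}W_{J_l}.$$
Let $Q_0$ have the constant conditional table $P^q$, so that $\theta^*=\vartheta(P^q)$ and $g^*$ is constant. All these laws belong to $\mathcal M_F(d,p)$. We may reveal $(B,W)$ to the estimator.

The likelihood ratio is $dQ_J/dQ_0=1+(W_{J_B}-q)D$, where $D=(P_t-P_s)/P^q$ is a function of $(Y,Z)$. All cell probabilities are bounded below, so
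$$\beta=q(1-q)E_{Q_0}(D^2)\le C_2q\{(t-s)^2+(\pi_t-\pi_s)^2\}.$$
Let $J,J'$ be independent and uniform, and let $N\sim\mathrm{Binomial}(d,1/m)$ count their agreements. The chi-squared divergence of the average of the $Q_J^n$ from $Q_0^n$ satisfies
$$1+\chi^2=E(1+\beta N/d)^n\le\exp(de^{n\beta/d}/m)\le e^{1/2}.$$
The total variation distance is therefore at most $1/2$, and the two-point inequality gives the bound. □

**Lower bound in (i).** By (S5), the derivative of $\vartheta(P^q)$ at $q=0$ is
$$\frac{\pi_t(1)\{\mu_t(1)-\mu_s(1)\}}{\pi_s(1)\Psi'(\theta_0+s)}-\frac{\pi_t(0)\{\mu_t(0)-\mu_s(0)\}}{\pi_s(0)\Psi'(s)}.$$
Suppose that it vanishes for all $s\ne t$ in $G$. Then $\{\mu_t(1)-\mu_s(1)\}/\{\mu_t(0)-\mu_s(0)\}$ is a function of $s$ times a function of $t$. Dividing the identities for two fixed values of $s$ shows that $\mu_t(1)$ is a Möbius function of $\mu_t(0)$. This contradicts Assumption 2(i).

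Hence some fixed $(s,t)$ satisfies $|\vartheta(P^q)-\theta_0|\ge cq$ for small $q$. Take $m=\lfloor(p-1)/d\rfloor$, so that $m/(2d)\ge p^{1/4}$ for large $n$. Lemma S5 applies with $q$ a small multiple of $\min\{1,d\log(p)/n\}$. The term $n^{-1/2}$ follows from the two-point inequality for two constant tables whose effects differ by $cn^{-1/2}$.

**Upper bound in (i).** We use residual balancing in the manner of Athey, Imbens and Wager (2018). Put $\zeta^2=d\log(p)/n$. Since $\theta^*$ is bounded, we may assume that $\zeta\le1$.

On half of the sample, fit the functions $\Psi(\theta z+g)$ by least squares, to within $1/n$. Here $g$ is a linear combination of at most $d+1$ regressors, truncated to the nonempty interval $K\cap(K-\theta)$. We use the following consequence of Györfi et al. (2002, Theorem 11.4). For a response and a function class with values in $[0,1]$, where the class contains the regression function, least squares has expected squared $L_2$ error at most $C(1+\log\mathcal N)/n$. Here $\mathcal N$ bounds the empirical $L_1$ covering numbers at radius $1/(80n)$.

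For each $\theta$ and support, the truncated linear functions have VC-subgraph dimension $O(d)$, and hence log covering numbers $O(d\log n)$ at radii of order $1/n$ (Györfi et al. 2002, Theorems 9.4 and 9.5). Discretizing $\theta$ and taking a union over supports gives $\log\mathcal N\le Cd\log p$. Together with overlap, this shows that the fit $\hat\eta=\hat\theta_1Z+\hat g$ satisfies
$$E\{\|\hat\eta-\eta^*\|_2^2+\|\hat g-g^*\|_2^2\}\le C\zeta^2.$$

On the other half, with average $\tilde E$, choose weights $v_i\in[-1,1]$ of least Euclidean norm subject to
$$\tilde E(vZ)\ge\pi_*/4,\qquad |\tilde E(vh)|\le C_3\zeta\{\tilde E(h^2)\}^{1/2},$$
for every $h$ in the span of $\hat g$ and any $d+1$ regressors. These weights do not use the outcomes in this half.

For large $C_3$, the choice $v=Z-P(Z=1|X)$ is feasible with probability at least $1-C/n$. The first constraint follows from Hoeffding's inequality. The second follows from the same inequality given the covariates, applied to a $1/2$-net of size at most $5^{d+2}$ in the unit sphere of each of at most $p^{d+1}$ subspaces.

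If the constraints are infeasible, return $\hat\theta_1$. Otherwise, return
$$\check\theta=\hat\theta_1+\frac{\tilde E[v\{Y-\Psi(\hat\eta)\}/\Psi'(\hat\eta)]}{\tilde E(vZ)}.$$
A Taylor expansion gives
$$\tilde E(vZ)(\check\theta-\theta^*)=\tilde E\left[\frac{v\{Y-\Psi(\eta^*)\}}{\Psi'(\hat\eta)}\right]-\tilde E\{v(\hat g-g^*)\}+O\{\tilde E(\hat\eta-\eta^*)^2\}.$$
The three terms have expected absolute values $O(n^{-1/2})$, $O(\zeta^2)$ and $O(\zeta^2)$ respectively.

**Part (ii).** Take $s=s_0$, $t=s_0+\epsilon$ and $h=\epsilon/3$. For $j=0,\ldots,3$, choose $q_j$ with $R_0(q_j)=\Psi(s_0+jh)$. By (S5), $q_1$ and $q_2$ lie in $[\pi_*/4,1-\pi_*/4]$ for small $\epsilon$. Put $e_j=\vartheta(P^{q_j})-\theta_0$, so that
$$R_1(q_j)=\Psi(\theta_0+s_0+jh+e_j),\qquad e_0=e_3=0,\qquad |e_j|\le\epsilon.$$
We claim that $\bar e=\max(|e_1|,|e_2|)\ge ch^3$. We may assume that $\bar e\le h^3$.

Both $R_0$ and $R_1$ are Möbius functions of $q$. The four values $R_z(q_j)$ therefore have the same cross ratio for $z=0$ and $z=1$, where
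$$\mathrm{CR}(x_0,\ldots,x_3)=\frac{(x_3-x_0)(x_2-x_1)}{(x_3-x_2)(x_1-x_0)}.$$
By (3),
$$\Psi(a)-\Psi(b)=\kappa(a)\kappa(b)(a-b)\{1-S(a)(a-b)^2/12+O(|a-b|^3)\}.$$
The factors $\kappa$ cancel in a cross ratio. Equating the logarithms of the two cross ratios gives
$$\log3-\tfrac23S(s_0)h^2=\log3-\tfrac23S(\theta_0+s_0)h^2+O(\bar e/h)+O(h^3).$$
The claim now follows from Assumption 2(i). Apply Lemma S5 with $d=1$, $m=p-1$ and the $q_j$ that attains $\bar e$. All the laws constructed there belong to $\mathcal M_F^\epsilon(p)$.

**Part (iii).** Keep $(s,t)$ as in (ii), take $q=1/2$, and put $\bar\eta_z=\Psi^{-1}\{R_z(1/2)\}$. By (S5),
$$\pi_s(z)\rho\{\mu_s(z),\bar\eta_z\}+\pi_t(z)\rho\{\mu_t(z),\bar\eta_z\}=0.$$
Applying (3) gives
$$\bar\eta_z=\theta_0z+s+\frac{\epsilon}{1+e^{-\ell_z}}+O(\epsilon^3),\qquad \ell_z=\log\frac{\pi_t(z)\kappa(\theta_0z+t)}{\pi_s(z)\kappa(\theta_0z+s)}.$$
The $\ell_z$ are bounded, and $\ell_1-\ell_0$ is the difference between the logits of the tilted means of $P_t$ and $P_s$. By hypothesis, its absolute value is at least $c\epsilon$. Hence $|\vartheta(P^{1/2})-\theta_0|\ge c\epsilon^2$, and Lemma S5 applies as in (ii). □
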